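\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{On a short proof of exponential convergence for a reliability system with warm standby}

UDC 519.21

\noindent{\small\textbf{Key words:} restorable element, warm standby, availability factor, convergence in total variation, Poisson process, coupling from the past.

\begin{center}\textbf{Abstract}\end{center}
We consider two restorable elements whose failure and recovery intensities depend on the full state of the system and lie between positive constants. A theorem of G.~A.~Zverkina states that the distribution of this system converges exponentially fast in total variation, with computable constants. We give a short self-contained proof. One construction from four Poisson processes yields both the stationary distribution and a closed-form bound, uniform in the initial state.}

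\section{Introduction}

\subsection{Motivation}

An element that fails and is repaired at random times is often backed up by a second element kept under reduced load, that is, in warm standby. The load on each element depends on what happens to the other, so their working and repair periods are dependent. The \emph{availability factor} $A(t)$, the probability that at least one element is serviceable at time $t$, can then rarely be computed. In practice it is replaced by its limit, and one needs a bound for the error.

Zverkina \cite[Theorem 1]{Z18} obtained an exponential bound for the whole distribution of such a system when all intensities are bounded above and away from zero. Her proof, presented in outline, first derives ergodicity from the Harris--Khasminskii principle. It then brings two copies of the process into a small set, applies a coupling lemma to four residual times, and estimates an exponential moment of a geometric sum of work and repair cycles. The bounded case is also studied in \cite{Z19}, which we know only from its description in \cite{Z23}. Later papers weaken the assumptions. Veretennikov \cite{V} proves polynomial recurrence by Lyapunov functions, and \cite{Z20,Z23} outline convergence bounds based on coupling and a generalized Lorden inequality.

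Here we prove the theorem of \cite{Z18}, under its original assumptions, from one observation. The system can be driven by Poisson commands ``fail'' and ``recover'' so that, with an explicit positive probability, the commands in a given time interval determine the full state at its end. The proof needs no recurrence estimate, no comparison of densities and no ergodic theorem.

The tools are classical. Generating jumps by thinning a Poisson process is the method of Lewis and Shedler \cite{LS}, used for coupling by Lindvall \cite{L} and by Br\'emaud and Massouli\'e \cite{BM}. Commands that prescribe a value are familiar from graphical constructions of particle systems \cite{Lig}. The backward argument in step 3 of the proof is that of Borovkov's renovating events \cite{B} and of Propp and Wilson's coupling from the past \cite{PW}; see also \cite{FT}. Two-sided bounds on intensities have been used to obtain regeneration in discrete-event systems \cite{Gl} and Doeblin's condition for renewal equations \cite{Ga,DP}. Our Lemma~\ref{forget} is a pathwise form of Doeblin's condition. The contribution of this note is the choice of the event in that lemma, with the short proof and the explicit constants that follow from it.

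\section{A single restorable element: constant intensities}

The idea can be seen in the simplest case. An element with constant failure intensity $\lambda$ and recovery intensity $\mu$ can be run by two independent Poisson flows of commands: ``fail'' at rate $\lambda$ and ``recover'' at rate $\mu$. A command that finds the element already in the required condition is ignored.

After the first command, the condition of the element no longer depends on its initial state. This explains the factor $e^{-(\lambda+\mu)t}$ in the classical formula for $A(t)$ \cite[\S 2.3]{GBS}. The time spent in the current condition may still depend on the initial state, since the command may have been ignored. This dependence also disappears once commands of \emph{both} kinds have arrived, because a command that reverses the previous one is never ignored.

\section{Two restorable elements: state-dependent intensities}

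The full state of the system is
$$
X_t=((i_t,x_t),(j_t,y_t))\in\mathcal X=(\{0,1\}\times[0,\infty))^2 .
$$
Here $i_t$ is the \emph{condition} of the main element ($0$ for serviceable, $1$ for faulty), and $x_t$ is its \emph{elapsed time} in that condition. The pair $(j_t,y_t)$ has the same meaning for the reserve element. For $z=((i,x),(j,y))$ and $v\geqslant0$ we write $z+v=((i,x+v),(j,y+v))$.

\subsection{Description of the process by intensities}

Element $m\in\{1,2\}$ has failure intensity $\lambda_m(z)$ and recovery intensity $\mu_m(z)$, which are Borel functions on $\mathcal X$. We label the four transitions by the symbols of their intensities and put $R=\{\lambda_1,\mu_1,\lambda_2,\mu_2\}$. Only a serviceable element can fail, and only a faulty one can recover. Thus two transitions are \emph{possible} in a state $z$; they form a set $R(z)\subset R$.

Started from $z$, the process follows the path $z+v$ until its first transition, whose time $\sigma$ and label $\rho$ have the distribution
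\begin{equation}\label{law}
\mathbb P\{\sigma\in\mathrm dv,\ \rho=r\}
=r(z+v)\exp\Big(-\sum_{q\in R(z)}\int_0^v q(z+w)\,\mathrm dw\Big)\,\mathrm dv,
\qquad r\in R(z).
\end{equation}
The transition switches the condition of the element concerned and sets its elapsed time to $0$. The other element is unchanged. The process then starts afresh from the new state.

\begin{remark}\rm
This is the usual definition of a piecewise-deterministic Markov process \cite{D}. It is the integrated form of the rule in \cite{Z18} that a possible transition $r$ occurs within time $\Delta$ with probability $r(z)\Delta+o(\Delta)$. It does not require continuous intensities; cf.\ \cite{V}.\hfill$\triangleright$
\end{remark}

\subsection{Assumptions and notation}

As in \cite{Z18}, we assume that there are constants $r^-$, $r^+$ such that
\begin{equation}\label{bounds}
0<r^-\leqslant r(z)\leqslant r^+<\infty
\qquad\text{for all } r\in R,\ z\in\mathcal X .
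\end{equation}
Let $\mathcal P_t^z$ be the distribution of $X_t$ given $X_0=z$. The total variation distance is $\|\mathcal P-\mathcal Q\|_{TV}=\sup_S|\mathcal P(S)-\mathcal Q(S)|$, where $S$ runs over the Borel subsets of $\mathcal X$.

\section{Main result}

\begin{theorem}\label{main}
Under \eqref{bounds}, the process $X_t$ has a unique invariant probability measure $\mathcal P$. For all $z\in\mathcal X$, $t\geqslant0$ and $T>0$,
\begin{equation}\label{geom}
\|\mathcal P_t^z-\mathcal P\|_{TV}\leqslant(1-\kappa)^{\lfloor t/T\rfloor},
\qquad
\kappa=\prod_{r\in R}\big(1-e^{-r^-T}\big)\,e^{-(r^+-r^-)T}.
\end{equation}
In particular,
\begin{equation}\label{expo}
\|\mathcal P_t^z-\mathcal P\|_{TV}\leqslant\mathfrak K e^{-\alpha t},
\qquad
\mathfrak K=\frac32,\quad
\alpha=\frac{\lambda_1^-\mu_1^-\lambda_2^-\mu_2^-}{(\lambda_1^++\mu_1^++\lambda_2^++\mu_2^+)^3}.
\end{equation}
\end{theorem}

Since $A(t)=\mathcal P_t^z\{(i,j)\ne(1,1)\}$, the theorem has the following consequence.

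\begin{corollary}
Under \eqref{bounds}, the limit $A(\infty)$ exists and does not depend on the initial state, and $|A(t)-A(\infty)|\leqslant\frac32e^{-\alpha t}$ for all $t\geqslant0$.\hfill$\triangleright$
\end{corollary}

\noindent\textbf{Proof of Theorem \ref{main}.}

\subparagraph{1. Construction of the paths.}
Let $N_r$, $r\in R$, be independent Poisson point processes of unit intensity on the strips $\mathbb R\times[0,r^+]$. We regard a point $(t,u)\in N_r$ as a \emph{command} of height $u$ to make transition $r$ at time $t$. Almost surely the commands have distinct times, and every bounded time interval contains finitely many of them.

For $s\in\mathbb R$ and $z\in\mathcal X$, define a path $X_t^{s,z}$, $t\geqslant s$, as follows. It starts from $z$ at time $s$, and its elapsed times grow at unit speed. A command $(t,u)\in N_r$ with $t>s$ is carried out if
$$
r\in R(X_{t-}^{s,z})\qquad\text{and}\qquad u\leqslant r(X_{t-}^{s,z}),
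$$
and is ignored otherwise. All paths use the same commands, so two paths that meet stay together.

The first transition of this path is caused by the earliest of the points $(s+v,u)\in N_r$ with $r\in R(z)$, $v>0$ and $u\leqslant r(z+v)$. The values $v$ of these points form two independent Poisson flows with intensities $r(z+v)$, which gives \eqref{law}. By the strong Markov property of Poisson processes, the same argument applies after each transition. Hence $X_t^{s,z}$ has distribution $\mathcal P^z_{t-s}$.

\subparagraph{2. An interval that erases the initial state.}
Call the interval $(s,s+T]$ \emph{good} if, for every $r\in R$, it contains at least one command of $N_r$ of height at most $r^-$ and no command of $N_r$ of greater height. This event has probability exactly $\kappa>0$, and disjoint intervals are good independently of each other.

\begin{lemma}\label{forget}
If $(s,s+T]$ is good, then $X^{s,z}_{s+T}$ is the same for all $z\in\mathcal X$.
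\end{lemma}

\noindent\textbf{Proof.}
Fix an element and list chronologically the commands it receives in the interval. Each has $u\leqslant r^-\leqslant r(X^{s,z}_{t-})$. So each leaves the element in the required condition: it either switches the element or finds it there already.

The list contains both ``fail'' and ``recover''. Let $\tau$ be the time of the last command that is opposite to its predecessor in the list. This command switches the element, and the later ones repeat it and are ignored. At time $s+T$ the element is therefore in the condition required at time $\tau$, with elapsed time $s+T-\tau$. Neither depends on $z$.\hfill$\blacksquare$

\subparagraph{3. Coupling from the past.}
Let $\nu$ be the least $k\geqslant1$ such that $(-kT,-(k-1)T]$ is good. Then $\mathbb P\{\nu>n\}=(1-\kappa)^n$, so $\nu$ is almost surely finite. By Lemma~\ref{forget}, all paths started at or before time $-\nu T$ have the same value at time $0$. Denote this value by $Z$ and its distribution by $\mathcal P$. Since $X_0^{-t,z}$ has distribution $\mathcal P_t^z$,
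$$
\|\mathcal P_t^z-\mathcal P\|_{TV}
\leqslant\mathbb P\{X_0^{-t,z}\ne Z\}
\leqslant\mathbb P\{\nu T>t\}
=(1-\kappa)^{\lfloor t/T\rfloor}.
$$
This is \eqref{geom}. Being the limit of $\mathcal P_t^z$, the measure $\mathcal P$ does not depend on $T$. Letting $t\to\infty$ in $\mathcal P^z_{t+h}(S)=\int\mathcal P_h^w(S)\,\mathcal P_t^z(\mathrm dw)$ shows that $\mathcal P$ is invariant. Any invariant probability measure $\mathcal Q$ satisfies $\mathcal Q(S)=\int\mathcal P_t^z(S)\,\mathcal Q(\mathrm dz)\to\mathcal P(S)$, so $\mathcal Q=\mathcal P$.

\subparagraph{4. The constants.}
The bound in \eqref{geom} is at most $(1-\kappa)^{-1}e^{-\kappa t/T}$. Put $L=\sum_r r^+$ and $p=\prod_r r^-$, and choose $T=3/L$. Then
$$
\frac\kappa T=\frac{e^{-3}}{T}\prod_{r\in R}\big(e^{r^-T}-1\big)
\geqslant e^{-3}pT^3=\frac{27}{e^3}\cdot\frac p{L^3}\geqslant\alpha .
$$
By the inequality of arithmetic and geometric means, $\kappa\leqslant pT^4\leqslant(LT/4)^4=81/256<1/3$. Hence $(1-\kappa)^{-1}<3/2$, and \eqref{expo} follows.\hfill$\blacksquare$

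\begin{remark}\rm
If all four intensities are constant, \eqref{geom} gives the exact exponent of uniform convergence. Let $c$ be the smallest intensity. Taking $r^-=r^+$ and $T=t>0$ gives the upper bound $4e^{-ct}$. Conversely, take two initial states in which the transition of intensity $c$ is possible and the element concerned has elapsed time $0$ and $1$, respectively. At time $t$ its elapsed time exceeds $t$ with probability $0$ in the first case and $e^{-ct}$ in the second. Thus $\sup_z\|\mathcal P_t^z-\mathcal P\|_{TV}\geqslant\frac12e^{-ct}$.\hfill$\triangleright$
\end{remark}

\section{Conclusion}

Under \eqref{bounds}, both ergodicity and the exponential rate come from waiting for the first success in a sequence of independent trials. Lemma~\ref{forget} treats the elements one at a time. So the same proof gives \eqref{geom} for any finite number $n$ of elements whose intensities satisfy \eqref{bounds}, with the product taken over all $2n$ intensities. We do not claim that the constants in \eqref{expo} are optimal; for a given system one can instead optimize $T$ in \eqref{geom}. The proof uses both sides of \eqref{bounds} and does not cover the more general intensities of \cite{V,Z20,Z23}.

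\end{document}
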